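# Distribution-Free Square-Root Regret for Lost-Sales Inventory Systems with Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-product, periodic-review inventory system with zero lead time. Demands and production capacities form independent i.i.d. sequences with unknown distributions. Chen, Shi and Duenyas (2020) obtained $O(\sqrt T)$ regret for backlogged demand, with a distribution-dependent constant, and left the lost-sales case open. We settle that case when demand and capacity are both censored. Let $h$ be the holding cost, $p$ the lost-sales penalty net of the production cost $c$, and $\bar s$ a known bound on the optimal base-stock level. If stock can be salvaged and the horizon $T$ is known, our algorithm has regret at most $\bar s\sqrt{hpT}+(c+\max\{h,p\})\bar s$ against the optimal policy. This holds for every capacity distribution and every demand distribution with finite mean. For $T\ge\max\{h/p,p/h\}$, the leading term is within a factor 14 of a lower bound that holds with unlimited capacity and uncensored demand. When $p\ge h$, the same order is attainable without salvage. In the backlogging model, with bounded distributions and mean capacity above mean demand, we also remove salvage and obtain $O(\log T)$ regret under a margin condition.

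*Key words:* inventory; lost sales; random capacity; censored data; minimax regret

## 1. Introduction

A firm that launches a product on a new production line must learn how much its customers will buy and how much the line can make. Its records give an incomplete picture of both. When a production order is completed, the firm does not see how much more it could have produced. When the shelf is empty and customers leave, it does not see how much more it could have sold. Limited capacity also makes these questions hard to test, because a high inventory level may take a long time to reach.

Chen, Shi and Duenyas (2020), henceforth CSD, introduced this learning problem for customers who wait. Their main theorem gives $O(\sqrt T)$ regret for continuous, bounded distributions with mean capacity above mean demand. Their algorithm salvages stock, and their constant diverges as the two means approach each other. The analysis uses production cycles that are common to all base-stock levels. Lost sales destroy this alignment, and CSD pose the lost-sales problem with censored demand as an open question. This paper answers it.

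### 1.1. Main Results and Connections to Prior Work

We assume zero lead time, independent i.i.d. demands and capacities, finite mean demand, and a known bound $\bar s$ on the optimal base-stock level.

- **Lost sales with salvage (Theorem 1).** For a known horizon, the regret against the optimal policy is at most $\bar s\sqrt{hpT}+(c+\max\{h,p\})\bar s$. No stability, density, boundedness or mixing condition is needed. For $T\ge\max\{h/p,p/h\}$, every policy has worst-case regret at least $\bar s\sqrt{hpT}/14$, even with unlimited capacity and observed demand (Proposition 2). Thus unknown capacity and censoring together change the leading term of the minimax regret by at most an absolute factor.
- **Lost sales without salvage (Theorem 2).** For a known horizon and $p\ge h$, the regret is at most $7\bar s\sqrt{hpT}+(c+12p)\bar s$, over the same class of distributions.
- **Backlogging (Theorem 3).** Under the assumptions of CSD, $O(\sqrt T)$ regret is attainable without salvage. The same policy has $O(\log T)$ regret under a margin condition whose constant it need not know.

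The first two results are the main contribution. The third strengthens the theorem of CSD in its own model and uses standard sample-average arguments.

The lost-sales analysis rests on three ideas.

1. We split the inventory into infinitesimal *layers*, each with its own renewal cycle. A layer is profitable when its mean time on the shelf is below $p/h$. An aging property bounds the variance of this time in terms of its mean, which removes all dependence on the distributions.
2. We follow the best base-stock level in hindsight, with a linear bonus, and never raise the level. This bounds the loss on unprofitable layers along every sample path, even though the cost need not be convex.
3. We bound the loss from dropping profitable layers by an integral of one-layer maxima. No union bound is needed, so no logarithmic factor appears.

### 1.2. Relevant Literature

**Capacitated inventory systems.** Federgruen and Zipkin (1986) and Ciarallo et al. (1994) proved the optimality of base-stock policies under backlogging, for fixed and random capacity respectively. Our dynamic programming argument adapts theirs. The shortfall process appears in Tayur (1993), and sample-path derivatives with respect to base-stock levels in Glasserman and Tayur (1995). Our layers are such derivatives, interpreted in the spirit of the single-unit decomposition of Muharremoglu and Tsitsiklis (2008). The aging property is the "new better than used" property of reliability theory (Barlow and Proschan 1975).

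**Learning algorithms for inventory systems.** Without supply limits, square-root regret under censoring goes back to Huh and Rusmevichientong (2009). Zhang et al. (2020) and Agrawal and Jia (2022) treat lead times. When stock carries over, guarantees typically depend on how fast demand clears it; see Pineci and Xu (2026) for a recent account.

Apart from CSD, the closest work is Chen et al. (2024). They allow lost sales, censored demand, censored supply and a lead time. Their regret is of order $\sqrt T\log T$ against the best *constant-order* policy. This yields a guarantee against the optimal policy when the lead time is at least of order $\log T$, but not at zero lead time. Han et al. (2026) obtain near-optimal episodic regret for uncapacitated systems, using optimistic base-stock levels that decrease over time.

Several ingredients of our algorithm are known. Playing a high level and simulating lower ones is used by Yuan et al. (2021) and Chen et al. (2024), and Zhao and Chen (2019) study such one-sided feedback in general. Following a linearly perturbed leader is standard (Kalai and Vempala 2005). Abandoning a bandit arm at a loss threshold of order $\sqrt T$ goes back to Vogel (1960). The third idea above is a weighted form of the rising-sun argument of Riesz (1932).

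### 1.3. Organization and Notation

Section 2 gives the model and Section 3 the clairvoyant policy. Sections 4 and 5 present and analyze the algorithm. Section 6 removes salvage, and Section 7 concludes. We write $u\wedge v=\min\{u,v\}$, $u\vee v=\max\{u,v\}$ and $u^+=u\vee0$.

## 2. Lost-Sales Inventory Control with Uncertain Capacity

The system starts with $x_1=0$. Period $t$ proceeds as follows.

1. Using its past observations, the firm salvages $r_t\in[0,x_t]$ units and orders $q_t\ge0$ units. As in the algorithm of CSD, it may do both in one period.
2. It receives and observes $q_t\wedge U_t$, where $U_t$ is the capacity. The stock becomes $y_t=x_t-r_t+q_t\wedge U_t$.
3. Demand $D_t$ arrives, and the firm observes only the sales $y_t\wedge D_t$. Unmet demand is lost, so $x_{t+1}=(y_t-D_t)^+$.

The cost of the period is
$$\Omega_t=c(q_t\wedge U_t)-\theta r_t+hx_{t+1}+b(D_t-y_t)^+,$$
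where $h>0$ and $b>c\ge\theta\ge0$. Put $p=b-c$ and define the *net cost*
$$\omega_t=hx_{t+1}-p(y_t\wedge D_t).$$
Every unit produced is sold, salvaged or left over. Therefore
$$\sum_{t=1}^T\Omega_t=b\sum_{t=1}^TD_t+\sum_{t=1}^T\omega_t+(c-\theta)\sum_{t=1}^Tr_t+cx_{T+1}.\tag{1}$$

**Assumption 1.**

(a) The sequences $(D_t)$ and $(U_t)$ are i.i.d. and independent of each other, with $D_t\ge0$, $\mathbb E[D_t]<\infty$ and $U_t\in[0,\infty]$.

(b) The firm knows a number $\bar s>0$ with $s^*\le\bar s$, where $s^*$ is the optimal level defined in (4).

We write $D$ and $U$ for generic copies, and $\mathcal F_t$ for the history of demands and capacities through period $t$.

## 3. Clairvoyant Optimal Policy

### 3.1. The Notion of Inventory Layers

For $z\ge0$, *virtual system* $z$ starts empty and follows the base-stock policy with level $z$:
$$\hat x_1(z)=0,\qquad \hat y_t(z)=z\wedge(\hat x_t(z)+U_t),\qquad \hat x_{t+1}(z)=(\hat y_t(z)-D_t)^+.\tag{2}$$
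Its cumulative net cost is
$$C_t(z)=\sum_{i=1}^t\Big[h\hat x_{i+1}(z)-p\big(\hat y_i(z)-\hat x_{i+1}(z)\big)\Big].$$

By induction, $\hat x_t$ and $\hat y_t$ are continuous piecewise linear functions that vanish at $0$ and have slopes in $\{0,1\}$. We call *layer* $z>0$ *stocked* when the current inventory function has left slope $1$ at $z$, and *vacant* otherwise. Let $K_t$ be the left derivative of $C_t$, so that $C_t(z)=\int_0^zK_t(v)\,dv$.

**Lemma 1.** *For every $z>0$:*

(a) *Production leaves a stocked layer stocked. It stocks a vacant layer exactly when $\hat x_t(z)+U_t\ge z$.*

(b) *Demand leaves a vacant layer vacant. It vacates a stocked layer exactly when $D_t\ge\hat y_t(z)$, in which case we say that the layer is sold.*

(c) *$K_t(z)-K_{t-1}(z)$ equals $h$ if the layer ends period $t$ stocked, $-p$ if it is sold in period $t$, and $0$ otherwise.*

*Proof.* The function $v-\hat x_t(v)$ is nondecreasing. So if $\hat x_t(z)+U_t\ge z$, then $\hat y_t(v)=v$ for all $v\le z$. Otherwise $\hat y_t=\hat x_t+U_t$ near $z$. This gives (a).

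If $D_t\ge\hat y_t(z)$, then $\hat x_{t+1}$ vanishes on $[0,z]$. Otherwise $\hat x_{t+1}=\hat y_t-D_t$ near $z$. This gives (b). Part (c) follows by differentiating $C_t-C_{t-1}$. ∎

A sale of layer $z$ empties virtual system $z$. Time therefore splits into i.i.d. *layer cycles*. A cycle has $A(z)$ waiting periods before the period of stocking, then $L(z)$ shelf periods that end with the layer stocked, and then one period in which it is sold. The two counts are distributed as follows:
$$\begin{aligned}
A(z)&=\inf\{i\ge1:X_i+U_i\ge z\}-1,& X_1&=0,& X_{i+1}&=(X_i+U_i-D_i)^+,\\
L(z)&=\inf\{i\ge1:W_i+D_i\ge z\}-1,& W_1&=0,& W_{i+1}&=(W_i+D_i-U_{i+1})^+.
\end{aligned}\tag{3}$$
Here $X_i$ is the stock, with time counted from the start of the cycle. The variable $W_i$ is the shortfall below $z$, with time counted from the period of stocking.

Let $a(z)=\mathbb E[A(z)]$ and $m(z)=\mathbb E[L(z)]$, either of which may be infinite. By (3), both are nondecreasing, and $m(z)\to\infty$ as $z\to\infty$.

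### 3.2. Optimal Policy and the Regret Benchmark

Define
$$s^*=\sup\{z>0:hm(z)<p\},\tag{4}$$
with $\sup\emptyset=0$. For $0<z<s^*$, let
$$w(z)=\frac{p-hm(z)}{1+a(z)+m(z)}$$
be the long-run profit rate of layer $z$. **The function $w$ is nonnegative and nonincreasing.** Set
$$\Pi^*=\int_0^{s^*}w(z)\,dz,\qquad \lambda^*=b\,\mathbb E[D]-\Pi^*.$$

**Proposition 1.** *Under Assumption 1(a), every policy satisfies $\mathbb E\sum_{t\le T}\Omega_t\ge T\lambda^*$, even if it knows the distributions and observes uncensored past data. The base-stock policy with level $s^*$ has expected cost at most $T\lambda^*+bs^*$.*

The proof is in the Appendix. Thus $\lambda^*$ is the optimal average cost, and we define the regret by
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Omega_t-T\lambda^*.$$
This is at least the regret against the best clairvoyant $T$-period policy, and exceeds it by at most $bs^*$.

The average cost need not be convex in the base-stock level. Let $U\equiv1$, and let $D=2$ with probability $\pi\in(0,h/(h+p))$ and $D=0$ otherwise. Then $m=(1-\pi)/\pi$ on $(0,2]$, while $a$ jumps from $0$ to $1/(1-\pi)$ at $z=1$. The slope of the average cost, $(hm-p)/(1+a+m)$, is positive and drops at $z=1$.

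## 4. A Nonparametric Learning Algorithm

### 4.1. The Descending Leader Algorithm

The descending leader algorithm (DL) has one parameter $B>0$.

**Step 0 (Initialization).** Set $s_1=\bar s$, $\hat x_1\equiv0$ and $C_0\equiv0$. Repeat Steps 1–3 for $t=1,\dots,T$.

**Step 1 (Running the actual system).** Salvage down to $\hat x_t(s_t)$ and order $s_t-\hat x_t(s_t)$. Observe the delivery $\tilde u_t$ and the sales $\tilde d_t$.

**Step 2 (Updating the virtual systems).** For $z\in[0,s_t]$, apply (2) with $(\tilde u_t,\tilde d_t)$ in place of $(U_t,D_t)$, and update $C_t(z)$.

**Step 3 (Updating the level).** Take the largest minimizer
$$s_{t+1}\in\operatorname*{arg\,min}_{0\le z\le s_t}\{C_t(z)-Bz\}.\tag{5}$$

### 4.2. Overview of the Descending Leader Algorithm

Rule (5) gives every layer an allowance $B$. A block of top layers is dropped for good once its average accumulated net cost exceeds the allowance. Each period adds at most two breakpoints to the stored functions, so period $t$ takes $O(t)$ arithmetic operations. Censoring does not distort Step 2.

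**Lemma 2.** *Step 1 is feasible, and the actual net cost is $\omega_t=C_t(s_t)-C_{t-1}(s_t)$. Step 2 computes the true virtual systems on $[0,s_t]$.*

*Proof.* We use induction. For $t\ge2$, the actual stock is $\hat x_t(s_{t-1})\ge\hat x_t(s_t)$. After salvage, the actual system coincides with virtual system $s_t$.

Let $z\le s_t$. Since $z-\hat x_t(z)\le s_t-\hat x_t(s_t)$, replacing $U_t$ by $\tilde u_t=U_t\wedge(s_t-\hat x_t(s_t))$ does not change $\hat y_t(z)$. Since $\hat y_t(z)\le\hat y_t(s_t)$, replacing $D_t$ by $\tilde d_t=D_t\wedge\hat y_t(s_t)$ does not change $\hat x_{t+1}(z)$. ∎

## 5. Performance Analysis of the Descending Leader Algorithm

**Theorem 1.** *Under Assumption 1, for all $T\ge1$ and $B>0$, DL satisfies*
$$\mathcal R_T\le(B+h)(\bar s-s^*)+\Big(\frac{hpT}{B}+p\Big)s^*+c\bar s.$$
*In particular, $B=\sqrt{hpT}$ gives*
$$\mathcal R_T\le\bar s\sqrt{hpT}+\big(c+(h\vee p)\big)\bar s.$$

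**Remark 1.** If $T$ is unknown, restart DL on blocks of lengths $2^k$, $k=0,1,\dots$, with $B=\sqrt{hp2^k}$. Salvage all stock at each restart. Summing the first bound over the blocks gives, for every $T$,
$$\mathcal R_T\le3.5\,\bar s\sqrt{hpT}+\big(c+(h\vee p)\big)\bar s\,(1+\log_2T).$$

The leading term has the right dependence on all four of its parameters. The proof is the usual two-point argument (see Besbes and Muharremoglu 2013, Zhang et al. 2020), with the costs tracked.

**Proposition 2.** *Let $T\ge(h/p)\vee(p/h)$. For every learning policy, even one that observes demand in full, some instance with $U\equiv\infty$ and $D\in\{0,\bar s\}$ satisfies Assumption 1 and has $\mathcal R_T\ge\bar s\sqrt{hpT}/14$.*

*Proof.* Let $\pi=h/(h+p)$ and $\delta=\frac14\sqrt{\pi(1-\pi)/T}$. The condition on $T$ gives $\delta\le\frac14(\pi\wedge(1-\pi))$. Consider the two instances with $\mathbb P_\pm(D=\bar s)=\pi\pm\delta$. Both have $s^*\le\bar s$, and their values of $\Pi^*$ are $(h+p)\delta\bar s$ and $0$. By (1),
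$$\mathcal R_T^+\ge(h+p)\delta\sum_t\mathbb E_+[\bar s-(y_t\wedge\bar s)],\qquad \mathcal R_T^-\ge(h+p)\delta\sum_t\mathbb E_-[y_t\wedge\bar s].$$
The Kullback–Leibler divergence between the two demand sequences is at most
$$\frac{4T\delta^2}{(\pi-\delta)(1-\pi+\delta)}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt6$. Hence
$$\mathcal R_T^++\mathcal R_T^-\ge\tfrac14\big(1-1/\sqrt6\big)\bar s\sqrt{hpT}\ge\bar s\sqrt{hpT}/7.\qquad∎$$

We turn to the upper bound. For $0<z\le\bar s$, let $\tau(z)=\max\{t\le T:s_t\ge z\}$ be the last period in which DL uses layer $z$. This is a stopping time, because $s_{t+1}$ is $\mathcal F_t$-measurable and the levels never increase. By Lemma 2,
$$\sum_{t=1}^T\omega_t=\sum_{t=1}^T\int_0^{s_t}(K_t-K_{t-1})(z)\,dz=\int_0^{\bar s}K_{\tau(z)}(z)\,dz.\tag{6}$$
Combining this with (1) gives
$$\mathcal R_T=\mathbb E\int_{s^*}^{\bar s}K_{\tau(z)}(z)\,dz+\int_0^{s^*}\mathbb E\big[K_{\tau(z)}(z)+Tw(z)\big]dz+\mathbb E\Big[(c-\theta)\sum_{t=1}^Tr_t+cx_{T+1}\Big].$$
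The three terms are the cost of trying unprofitable layers, the profit forgone on profitable ones, and the cost of unsold stock. Theorem 1 is the sum of the following three bounds.

**Proposition 3.** *On every sample path, $\int_{s^*}^{\bar s}K_{\tau(z)}(z)\,dz\le(B+h)(\bar s-s^*)$.*

**Proposition 4.** *We have $\int_0^{s^*}\mathbb E[K_{\tau(z)}(z)+Tw(z)]\,dz\le(hpT/B+p)s^*$.*

**Proposition 5.** *On every sample path, $(c-\theta)\sum_{t\le T}r_t+cx_{T+1}\le c\bar s$.*

### 5.1. Building Blocks for the Proof of Theorem 1

The next three lemmas concern a fixed layer $z$ and do not involve the algorithm. We drop $z$ from the notation. The *state* of the layer consists of the stock of its virtual system and its status, stocked or vacant.

**Lemma 3.**

(a) *From any state at the start of a period, the numbers of waiting and shelf periods left in the current cycle are stochastically at most $A$ and $L$, respectively.*

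(b) *Each of $A$ and $L$ is either almost surely infinite or has a geometrically bounded tail.*

(c) *If $m<\infty$, then $\operatorname{Var}(L)\le m(1+m)$, and for every integer $k\ge1$,*
$$m\,\mathbb P(L<k)\le\mathbb E[L\wedge k]\le k-\mathbb P(L<k).\tag{7}$$

*Proof.* Both recursions in (3) are monotone in their starting values, and $0$ is the smallest possible start. Any other start can only bring the passage over $z$ forward. A vacant layer has a fresh copy of $L$ ahead of it, and a stocked layer has no waiting left. This proves (a).

Applying (a) after $j$ shelf periods gives
$$\mathbb P(L\ge j+k)\le\mathbb P(L\ge j)\,\mathbb P(L\ge k),$$
and the same holds for $A$. This proves (b). It also gives
$$\tfrac12\mathbb E[L(L+1)]=\sum_{j\ge0}\sum_{k\ge1}\mathbb P(L\ge j+k)\le(1+m)m,$$
which is the variance bound. Similarly,
$$m-\mathbb E[L\wedge k]=\sum_{j\ge1}\mathbb P(L\ge k+j)\le m\,\mathbb P(L\ge k),$$
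which is the first inequality in (7). The second holds because $L$ is an integer. ∎

**Lemma 4.**

(a) *If $z<s^*$, then $0\le\mathbb E[K_\tau+w\tau]\le p$ for every bounded stopping time $\tau$.*

(b) *If $z>s^*$, then $\mathbb E[K_t]\ge0$ for every $t$.*

*Proof.* (a) If $a=\infty$, the layer is almost surely never stocked, so $K_t=0$ and $w=0$. Suppose $a<\infty$. Let $a_t$ and $m_t$ be the conditional means, given $\mathcal F_t$, of the waiting and shelf periods left in the cycle that contains period $t+1$. The expected change of $K_n+wn$ from time $t$ to the end of that cycle is
$$\phi_t=hm_t-p+w(1+a_t+m_t).$$
This is a function of the state. By Lemma 3(a) and the definition of $w$, we have $-p\le\phi_t\le0$. Moreover, $\phi_t=0$ whenever a cycle starts in period $t+1$. Hence $K_t+wt+\phi_t$ is a martingale that starts at $0$. Optional stopping gives $\mathbb E[K_\tau+w\tau]=-\mathbb E[\phi_\tau]\in[0,p]$.

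(b) If $m=\infty$, the layer is almost surely never sold, and $K_t\ge0$. Otherwise, a stocking in period $t-k+1$ contributes $h(L\wedge k)-p\mathbf 1\{L<k\}$ to $K_t$, where $L$ is independent of the history up to that stocking. By (7), this contribution has mean at least $(hm-p)\mathbb P(L<k)\ge0$. Summing over $k$ proves the claim. ∎

Let $M(z)=\sup_{t\ge0}K_t(z)\ge0$ be the largest loss that layer $z$ ever shows. The next bound is the reason that no feature of the distributions enters Theorem 1.

**Lemma 5.** *If $z<s^*$, then $w(z)\,\mathbb E[M(z)]\le hp$.*

*Proof.* We may assume $a<\infty$, since otherwise $M=0$. Let $L_1,L_2,\dots$ be the successive shelf times. The peak of $K$ in cycle $n$ is $\sum_{i<n}(hL_i-p)+hL_n$, so
$$M=hL_1+\sup_{n\ge1}\sum_{i=2}^n(hL_i-p).\tag{8}$$
We use the inequality of Kingman (1962): a random walk started at $0$, with i.i.d. steps of mean $-\Delta<0$ and variance $v<\infty$, has expected supremum at most $v/(2\Delta)$.

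Here $\Delta=p-hm$, and $v\le h^2m(1+m)$ by Lemma 3(c). Since $w\le\Delta/(1+m)$,
$$w\,\mathbb E[M]\le\frac{\Delta}{1+m}\Big(hm+\frac{h^2m(1+m)}{2\Delta}\Big)\le h\Delta+h^2m=hp.\qquad∎$$

### 5.2. Proof of Proposition 3

The level $s_t$ minimizes $C_{t-1}(z)-Bz$ on $[0,s_t]$. This also holds for $t=1$. Since $K_t\le K_{t-1}+h$, every $v\in[0,s_t]$ satisfies
$$\int_v^{s_t}K_t(z)\,dz\le C_{t-1}(s_t)-C_{t-1}(v)+h(s_t-v)\le(B+h)(s_t-v).$$
Each set $\{z\in(s^*,\bar s]:\tau(z)=t\}$ is empty or is an interval with right endpoint $s_t$. These sets partition $(s^*,\bar s]$. Adding the inequality over them proves the proposition. ∎

### 5.3. Proof of Proposition 4

Lemma 4(a) and the bound $T-\tau(z)\le T\mathbf 1\{z>s_T\}$ give
$$\int_0^{s^*}\mathbb E\big[K_{\tau(z)}(z)+Tw(z)\big]dz\le ps^*+T\,\mathbb E\int_{s_T\wedge s^*}^{s^*}w(z)\,dz.\tag{9}$$

Fix a sample path and a period $t<T$ for which $I_t=(s_{t+1},s_t\wedge s^*)$ is nonempty. By (5),
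$$\int_{s_{t+1}}^v(K_t(z)-B)\,dz\ge0\qquad\text{for all }v\in[s_{t+1},s_t].$$
Because $w$ is nonincreasing, each set $\{z\in I_t:w(z)>u\}$ is empty or is an interval with left endpoint $s_{t+1}$. So the integral of $K_t-B$ over that set is nonnegative. Integrating over $u>0$ gives $\int_{I_t}w\,(K_t-B)\ge0$, and hence
$$B\int_{I_t}w(z)\,dz\le\int_{I_t}w(z)M(z)\,dz.$$

The intervals $I_t$ partition $(s_T\wedge s^*,s^*)$ up to endpoints. Summing over them and applying Lemma 5, we obtain
$$\mathbb E\int_{s_T\wedge s^*}^{s^*}w(z)\,dz\le\frac1B\int_0^{s^*}w(z)\,\mathbb E[M(z)]\,dz\le\frac{hps^*}{B}.\tag{10}$$
Substituting (10) into (9) completes the proof. ∎

### 5.4. Proof of Proposition 5

We have $r_1=0$, and $r_t=\hat x_t(s_{t-1})-\hat x_t(s_t)\le s_{t-1}-s_t$ for $t\ge2$. Also $x_{T+1}\le s_T$. Thus $\sum_tr_t+x_{T+1}\le\bar s$, and the claim follows from $0\le c-\theta\le c$. This completes the proof of Theorem 1. ∎

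## 6. Extensions to Systems without Salvage

### 6.1. The Lost-Sales Case

Without salvage, starting at $\bar s$ is dangerous because demand may be too weak to clear the stock. Ordering less to run down a surplus also hides capacity information that the virtual systems need. We address the first difficulty with a screening step, and the second by pausing the virtual systems.

Let $\bar p=h\vee p$, and set
$$B=\sqrt{hpT},\qquad J=\Big\lceil\sqrt{hT/(8\bar p)}\Big\rceil,\qquad \epsilon=\bar s/J.$$

**Step 1 (Screening).** Follow the base-stock policy with level $\epsilon$ through the first period $\zeta$ in which $K_\zeta(\epsilon)<0$. This quantity is observable, as in Lemma 2. Layer $\epsilon$ is sold in period $\zeta$, so the shelf is then empty.

**Step 2 (Descent).** Start new virtual systems with $s_1=\bar s$. Their clock $n$ counts only *working periods*. Write $\sigma_n=\epsilon\lceil s_n/\epsilon\rceil$. For $n=1,2,\dots$:

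1. While the actual stock exceeds $\hat x_n(\sigma_n)$, order nothing. These periods are *idle*, and the virtual systems skip them.
2. Let $\xi_n\ge0$ be $\hat x_n(\sigma_n)$ minus the actual stock. Give every virtual system an *extra demand* $\xi_n$. That is, replace $\hat x_n(z)$ by $(\hat x_n(z)-\xi_n)^+$, and credit $p$ per unit removed as part of $C_n(z)-C_{n-1}(z)$.
3. In working period $n$, order up to $\sigma_n$. Update the virtual systems on $[0,\sigma_n]$ and compute $s_{n+1}$ by (5).

Extra demands keep all slopes in $\{0,1\}$ and act on layers as in Lemma 1(b). The actual stock equals that of virtual system $\sigma_n$ when working period $n$ begins, so the simulation is exact as in Lemma 2. Idle spells and positive extra demands occur only when $\sigma_n$ falls, which happens at most $J$ times.

**Theorem 2.** *Under Assumption 1, this policy never salvages and satisfies*
$$\mathcal R_T\le7\bar s\sqrt{h\bar pT}+(c+12\bar p)\bar s.$$

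*Proof.* By (1), $\mathcal R_T\le c\bar s+\mathbb E\sum_{t\le T}(\omega_t+\Pi^*)$. We split this sum by type of period. For the analysis, we let the policy continue beyond period $T$.

*Screening periods.* Let $\nu=\zeta\wedge T$. These periods contribute $\mathbb E[C_\nu(\epsilon)+\Pi^*\nu]$, which we integrate layer by layer.

- A layer $z<\epsilon\wedge s^*$ contributes at most $p$, by Lemma 4(a).
- A layer in $(s^*,\epsilon]$ contributes at most $h\mathbb E[\nu]$.
- A layer in $(\epsilon,s^*)$ contributes $w(z)\mathbb E[\nu]\le w(\epsilon)\mathbb E[\nu]$. By Lemma 4(a), this is at most $p-\mathbb E[K_\nu(\epsilon)]\le2p$, because $K_\nu(\epsilon)\ge-p$.

The total is at most
$$2p\bar s+h\epsilon\,\mathbb E[\nu].\tag{11}$$

*Working periods.* Let $\rho\le T-\nu$ be the number of working periods within the horizon. The idle spell before working period $n$ sells at least $\xi_n$ units. We move the credit $p\xi_n$ from that spell to the working period. Virtual system $\sigma_n$ sells at least as much as virtual system $s_n$ and holds at most $\epsilon$ more. So the adjusted net cost of the working period is at most
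$$C_n(s_n)-C_{n-1}(s_n)+h\epsilon.$$

Condition on the history at $\zeta$, and take the filtration whose $n$th member contains everything before the order in working period $n+1$. That period's demand and capacity are independent of it. Both $\rho$ and $\tau(z)=\#\{n\le\rho:s_n\ge z\}$ are stopping times. The arguments of Section 5 carry over as follows.

- The second equality in (6) and Proposition 3 hold with $\rho$ in place of $T$. They are pathwise, and we still have $K_n-K_{n-1}\le h$.
- In Lemma 4(a), use the same function $\phi$ of the state. An extra demand does not increase $K$, and it increases $\phi$ by at most $p$. Hence $\mathbb E[K_\tau+w\tau]\le p(1+J)$. If $a=\infty$, the layer is still never stocked.
- Extra demands only increase the shortfall. Given the history up to a stocking, the shelf time is therefore stochastically at most $L$. By sequential quantile coupling, the shelf times are dominated by i.i.d. copies of $L$. Expression (8) is nondecreasing in each shelf time, so Lemma 5 and (10) remain valid.

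Since $\rho-\tau(z)\le T\mathbf 1\{z>s_T\}$, the working periods contribute at most
$$\bar s\big(\sqrt{hpT}+\bar p+pJ\big)+h\epsilon\,\mathbb E[\rho].\tag{12}$$

*Idle periods.* Let $N$ be their total number. After the transfer of credits, they contribute at most $(h\bar s+\Pi^*)\mathbb E[N]$. If $a(\epsilon)$ or $m(\epsilon)$ is infinite, then $\zeta=\infty$ and $N=0$ almost surely. Assume that both are finite.

Since $W_i+D_i\le D_1+\dots+D_i$ in (3), the mean time for demand to total at least $\epsilon$ is at most $1+m(\epsilon)$. When $\sigma_n$ falls by $j\epsilon$, the idle spell must clear at most $j\epsilon$ units. The values of $j$ sum to at most $J$. Thus
$$\mathbb E[N]\le J\,(1+m(\epsilon))\,\mathbb P(\zeta<\infty).$$

Let $k=\lceil2p/h\rceil$, and let $L_i$ be the shelf times of layer $\epsilon$ under the screening policy. If $\zeta<\infty$, then $\sum_{i\le n}L_i<np/h$ for some $n$. More than half of $L_1,\dots,L_n$ are then below $k$.

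For i.i.d. nonnegative variables $Y_i$, Doob's inequality for the reversed martingale of averages states that $\mathbb P(\sup_n n^{-1}\sum_{i\le n}Y_i>u)\le\mathbb E[Y_1]/u$. Taking $Y_i=\mathbf 1\{L_i<k\}$ and using (7), we get
$$\mathbb P(\zeta<\infty)\le2\,\mathbb P(L(\epsilon)<k)\le\frac{2k}{1+m(\epsilon)}.$$
It follows that $h\bar s\,\mathbb E[N]\le(4p+2h)J\bar s$.

Next, Lemma 4(a) gives $-pt\,\mathbb E[D\wedge\bar s]\le\mathbb E[C_t(s^*)]\le ps^*-t\Pi^*$ for all $t$. Hence $\Pi^*\le p\,\mathbb E[D\wedge\bar s]$. Whether a period is idle is decided before its demand arrives. In each idle spell, the demands before the last period total less than the surplus. Therefore
$$\mathbb E[D\wedge\bar s]\,\mathbb E[N]=\mathbb E\sum_{t\text{ idle}}(D_t\wedge\bar s)\le\bar s+J\bar s.$$
The idle periods thus contribute at most
$$\bar s\big((5p+2h)J+p\big).\tag{13}$$

Adding (11)–(13) and using $\nu+\rho\le T$ gives
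$$\mathcal R_T\le\bar s\Big(\sqrt{hpT}+\frac{hT}{J}+8\bar pJ+c+4\bar p\Big).$$
By the choice of $J$, we have $hT/J+8\bar pJ\le2\sqrt{8h\bar pT}+8\bar p$. Since $1+2\sqrt8<7$, the theorem follows. ∎

**Remark 2.** Without salvage, knowledge of $T$ is needed for a distribution-free guarantee. Consider a policy that does not know $T$, and let $U\equiv\infty$. If it ever stocks a positive amount with positive probability when $D\equiv0$, its regret on that instance grows linearly. Otherwise it never stocks and sees only zero sales under any demand, so its regret is linear when $D\equiv\bar s$.

### 6.2. The Backlogging Case

We now take the model of CSD. Demand is observed, $x_{t+1}=y_t-D_t$, and $b>0$ is the backlogging cost per unit per period.

A *production cycle* (Ciarallo et al. 1994) starts in a period in which the base-stock level is attained and ends just before the next such period. With $W_i$ as in (3), its length is $\ell=\inf\{i\ge1:W_{i+1}=0\}$. Its holding and backlogging cost at level $z$ is the convex function
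$$\Theta(z)=\sum_{i=1}^{\ell}\big[h(z-W_i-D_i)^++b(W_i+D_i-z)^+\big].$$
In this subsection, $s^*$ minimizes $\mathbb E[\Theta]$. Regret is measured against the average cost of that level, $\lambda^*=c\,\mathbb E[D]+\Gamma^*$, where $\Gamma^*=\mathbb E[\Theta(s^*)]/\mathbb E[\ell]$. This is the benchmark policy of CSD. Let
$$F(z)=\mathbb E\big[\#\{i\le\ell:W_i+D_i\le z\}\big]\big/\mathbb E[\ell]$$
be the long-run fraction of periods that end without backlog under level $z$.

A cycle run at any level reveals the whole function $\Theta$, because $W_i+D_i$ equals the level minus the ending inventory. No bonus is therefore needed. Set $z_0=0$, and in epoch $k=0,1,\dots$ order $(z_k-x_t)^+$ in every period. The epoch has three parts:

1. a transition, which lasts until the level $z_k$ is attained exactly;
2. $2^k$ production cycles;
3. the following period, in which the level is attained again.

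Then let $z_{k+1}$ minimize the sum of the $2^k$ observed functions $\Theta$ over $[0,\bar s]$.

**Theorem 3.** *Consider the backlogging model under Assumption 1(a). Suppose that $D$ and $U$ are bounded, $\mathbb E[U]>\mathbb E[D]>0$, and $s^*\in[0,\bar s]$. The policy above never salvages, does not use $T$, and satisfies, for $T\ge2$,*
$$\mathcal R_T\le5\bar s\,(h\vee b)\sqrt{\mathbb E[\ell^2]\,T}+O(\log T).$$
*If also $|F(z)-b/(h+b)|\ge\kappa|z-s^*|$ on $[0,\bar s]$ for some $\kappa>0$, then $\mathcal R_T=O(\log T)$. The implied constants depend on the instance.*

*Proof.* Let $\bar d$ bound the demand. A transition starts with inventory in $[-\bar d,\bar s]$. The inventory falls to the level or below by the time demand totals $\bar s$, and it is at least $-\bar d$ when it first does so. The firm then produces at full capacity until it attains the level.

Since $\mathbb E[U]>\mathbb E[D]>0$, Hoeffding's inequality gives a geometric tail bound for the length of a transition, uniformly in the levels. It does the same for $\ell$. A transition of $n$ periods costs $O(n^2)$. Only epochs with $2^k\le T$ begin within the horizon, so the periods outside cycles have expected cost $O(\log T)$.

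Total production is at most $\sum_{t\le T}D_t+\bar s$. The cycles begun by period $T$ have total length at most $T+\max_{j\le T}\ell_j$, and this maximum has mean $O(\log T)$. Each cycle is independent of its level and of whether it begins by period $T$. Writing $\Delta(z)=\mathbb E[\Theta(z)-\Gamma^*\ell]\ge0$, we obtain
$$\mathcal R_T\le\sum_{k\ge1:\,2^k\le T}2^k\,\mathbb E[\Delta(z_k)]+O(\log T).\tag{14}$$

The right derivative of $\Theta$ is at most $(h\vee b)\ell$ in absolute value and has mean $g(z)=\mathbb E[\ell]\,((h+b)F(z)-b)$. Let $\hat g$ be its average over the $n=2^{k-1}$ cycles that determine $z_k$. By convexity, $g(z)\hat g(z)\le0$ for $z$ strictly between $s^*$ and $z_k$, so $|\hat g(z)-g(z)|\ge|g(z)|$ there. Markov's inequality then gives
$$\mathbb E[\Delta(z_k)]\le\int_0^{\bar s}|g|\,\mathbb P\big(|\hat g-g|\ge|g|\big)\,dz\le\int_0^{\bar s}\min\Big\{\mathbb E|\hat g-g|,\ \frac{\mathbb E|\hat g-g|^4}{|g|^3}\Big\}\,dz.$$

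The first entry of the minimum is at most $(h\vee b)\sqrt{\mathbb E[\ell^2]/n}$. Since $\sum_{2^k\le T}2^{(k+1)/2}\le5\sqrt T$, inequality (14) yields the first claim.

Under the margin condition, the second entry is $O(n^{-2}|z-s^*|^{-3})$. Splitting the integral at $|z-s^*|=n^{-1/2}$ gives $\mathbb E[\Delta(z_k)]=O(1/n)$. Each term of the sum in (14) is then $O(1)$, which proves the second claim. ∎

## 7. Concluding Remark

With lost sales, salvage and zero lead time, the minimax regret under unknown random capacity is of order $\bar s\sqrt{hpT}$ once $T\ge(h/p)\vee(p/h)$, up to the additive term $c\bar s$. The base-stock systems do not need common cycles, because each layer can be analyzed on its own.

Three questions remain. Our upper and lower leading constants differ by a factor of 14. Theorem 2 does not match the lower bound in its dependence on the costs when $h$ is much larger than $p$. Finally, the analysis does not cover lead times or nonstationary data, and the latter would require a way to restore dropped layers.

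## Appendix: Technical Proof for Section 3

*Proof of Proposition 1.* Integrating Lemma 4 over the layers gives, for all $t$ and all $z\ge0$,
$$\mathbb E[C_t(z)]\ge-t\Pi^*,\qquad \mathbb E[C_t(s^*)]\le ps^*-t\Pi^*.\tag{A1}$$
The second inequality, identity (1) and the bound $\hat x_{T+1}(s^*)\le s^*$ prove the claim about the level $s^*$.

For the lower bound, fix $\alpha\in(0,1)$. Let $\mathcal V$ be the set of bounded, convex, nonincreasing functions $V$ on $[0,\infty)$ for which $V(x)+px$ is nondecreasing. This set is closed in the supremum norm. For $V\in\mathcal V$, define
$$G(y)=\mathbb E\big[h(y-D)^+-p(y\wedge D)+\alpha V((y-D)^+)\big]=-py+\mathbb E\big[H((y-D)^+)\big],$$
where $H(x)=(h+p)x+\alpha V(x)$ is convex and nondecreasing. Then $G$ is convex, $G(y)+py$ is nondecreasing, and $G(y)\to\infty$ as $y\to\infty$. So $G$ has a minimizer $s$, and
$$(\mathcal TV)(x):=\mathbb E\Big[\min_{0\le y\le x+U}G(y)\Big]=\mathbb E\big[G(s\wedge(x+U))\big]$$
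belongs to $\mathcal V$. The map $\mathcal T$ is an $\alpha$-contraction. From now on, let $V$ be its fixed point, with corresponding $G$ and $s$.

Under any policy, $y_t\le x_t+U_t$, and $D_t$ is independent of $y_t$. Hence
$$\mathbb E[\omega_t+\alpha V(x_{t+1})]=\mathbb E[G(y_t)]\ge\mathbb E[V(x_t)],\tag{A2}$$
with equality for virtual system $s$. Iterating this equality, summing by parts and using (A1), we get
$$V(0)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\mathbb E[C_t(s)]\ge-\frac{\Pi^*}{1-\alpha}.$$
For an arbitrary policy, iterate (A2) and use $V(x_{T+1})\le V(0)$:
$$\mathbb E\sum_{t=1}^T\alpha^{t-1}\omega_t\ge(1-\alpha^T)V(0)\ge-\frac{1-\alpha^T}{1-\alpha}\,\Pi^*.$$
Letting $\alpha\uparrow1$ gives $\mathbb E\sum_{t\le T}\omega_t\ge-T\Pi^*$. The last two terms of (1) are nonnegative, so the proposition follows. ∎
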